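# DPP-Nyström Before Mixing: The Time–Error Tradeoff of the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmarks drawn from a Determinantal Point Process (DPP) give accurate Nyström approximations, and a simple Gibbs sampler generates them by swapping one landmark at a time. This chain can need $\Omega(N)$ steps to mix on $N$ points. Yet Li, Jegelka and Sra observed that its error settles in a number of steps that hardly depends on $N$. We prove that this happens for every bounded kernel. With $c$ landmarks, and stopped at a random one of its first $t$ steps, the sampler has error per point at most $1+\varepsilon$ times that of an exact DPP sample, plus $\tilde O(c/(\varepsilon t))$. This extra term does not involve $N$, and no incoherence or spectral assumption is needed. It is within a doubly logarithmic factor of optimal, among all algorithms that inspect $t$ points, when $c$ is twice the target rank. The proof shows that every nearly stationary distribution of the chain has small Nyström error, even when it is far from the DPP.

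## 1 Introduction

The Nyström method approximates a positive semidefinite (PSD) matrix $K\in\mathbb R^{N\times N}$ from a set $S$ of $c$ columns, called landmarks. Write $\mathrm{err}(S)$ for its trace-norm error and $\Lambda_k$ for the error of the best rank-$k$ approximation. If $S$ is drawn from a $c$-DPP, its expected error $\mathrm{err}^*$ satisfies

$$\mathrm{err}^*\le \frac{c+1}{c+1-k}\,\Lambda_k. \tag{1.1}$$

No selection rule does substantially better in the worst case [2, 3, 4].

To make this practical, Li, Jegelka and Sra [1] run a Gibbs sampler whose steps cost $O(c^2)$ time each. They bound its mixing time linearly in $N$ under a contraction condition. Their experiments suggest much more: the error falls quickly even when the condition fails, and enlarging the data set barely slows it down. They report the resulting time–error tradeoff empirically.

Mixing bounds cannot explain this in general, because a point with constant inclusion probability is unlikely even to be proposed in $o(N)$ steps. Accordingly, the known guarantees either pay for $N$ or depend on the kernel:

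- The swap chain mixes in time polynomial in $N$ and $c$ [5].
- The down-up walk needs only $O(c\log c)$ steps [6, 7], but each step chooses among all $N$ points.
- Anari, Liu and Vuong [8] obtain $c\,\mathrm{polylog}\,N$ cheap steps when the marginals are nearly uniform, which they arrange by preprocessing all the data. One can instead flatten the marginals by adding a multiple of the identity to $K$. This gives a tradeoff of the same shape as ours, but for a different chain and kernel, and with $\mathrm{polylog}\,N$ factors.
- Rejection samplers [9, 10] avoid reading all points, at a cost governed by the spectrum.

We analyze the unmodified sampler of [1] without waiting for it to mix.

**First**, we bound the Nyström error of every distribution that changes little in one step of the chain (Theorem 1).

**Second**, we deduce the time–error tradeoff (Theorem 5), which is our main result. Suppose $K_{ii}\le1$, start from any $S_0$, and let $\tau$ be uniform on $\{0,\dots,t-1\}$. Put $\ell=4\log t+\frac1c\log(1/\det K_{S_0})$. Then for $0<\varepsilon\le1$,

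$$\mathbb E\,\mathrm{err}(S_\tau)\le(1+\varepsilon)\,\mathrm{err}^*+N\cdot O\!\left(\frac{c\log(c\ell)}{\varepsilon t}\right).$$

If $\mathrm{err}^*$ is replaced by the right side of (1.1) with $c\ge2k$, the factor $\log(c\ell)$ improves to $\log\ell$. This is doubly logarithmic in $t$ and in the initial determinant. The last iterate obeys the same bounds with an extra factor $\sqrt{c\ell}$ in the additive term. The guarantees carry over to kernel ridge regression.

**Third**, we prove nearly matching lower bounds, both for this chain and for arbitrary algorithms (Theorem 8).

The idea of extracting guarantees from an unmixed chain is due, in the form closest to ours, to Liu, Mohanty, Raghavendra, Rajaraman and Wu [11]. They apply it to independent sets and spiked models. Their entropy argument pays a factor $L$, the logarithm of the inverse stationary probability of the starting state. Ours pays $\log L$, which is what makes the tradeoff nearly linear in $c$.

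## 2 Background and Notation

Unless stated otherwise, $K$ is positive definite with $K_{ii}\le1$, and $1\le c<N$. Section 4 explains how to remove the conditions on $K$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, and $\Lambda_k=\sum_{i>k}\lambda_i$. We write $K_S$ for a principal submatrix and $e_c=e_c(K)=\sum_{|S|=c}\det K_S$. We fix vectors $b_i\in\mathbb R^N$ with $K_{ij}=\langle b_i,b_j\rangle$.

The letters $S$ and $U$ denote sets of size $c$ and $c+1$. When $U$ is understood and $f$ is a function on $c$-sets, $f_x$ means $f(U-x)$. Logarithms are natural, and $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.

**The Nyström Method.** Let $\tilde K_S=K_{\cdot,S}K_S^{\dagger}K_{S,\cdot}$. For $x\notin S$, the residual of $x$ is

$$r_x(S)=(K-\tilde K_S)_{xx}=\det K_{S+x}/\det K_S\in(0,1].$$

The error is $\mathrm{err}(S)=\operatorname{tr}(K-\tilde K_S)=\sum_{x\notin S}r_x(S)$. It dominates the Frobenius and spectral errors.

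**Determinantal Point Processes.** The $c$-DPP is $\mu(S)=\det K_S/e_c$. Set $\omega_U=\det K_U/e_c$, so that $\omega_U=\mu(U-x)\,r_x(U-x)$ for every $x\in U$. For $f\ge0$ define

$$\mathrm{Err}(f)=\mathbb E_\mu[f\cdot\mathrm{err}]=\sum_U\omega_U\sum_{x\in U}f_x .$$

In particular, $\mathrm{err}^*=\mathrm{Err}(1)=(c+1)e_{c+1}/e_c$.

Deleting a uniform element from a $(c+1)$-DPP sample gives a set with law $\pi(S)=\mu(S)\,\mathrm{err}(S)/\mathrm{err}^*$. Thus $\mathrm{Err}(f)=\mathrm{err}^*\,\mathbb E_\pi f$. We also use the form

$$\mathcal D(f,g)=\frac1{c+1}\sum_U\omega_U\sum_{\{x,y\}\subset U}(f_x-f_y)(g_x-g_y).$$

We rely on three published results.

- **(F1)** A $c$-DPP sample $S$ and a $(c+1)$-DPP sample $U$ can be coupled so that $S\subset U$. This is stochastic domination between consecutive levels of a strongly Rayleigh measure [12].
- **(F2)** For $h>0$, we have $\mathrm{err}^*\,\mathrm{Ent}_\pi(h)\le(c+1)\,\mathcal D(h,\log h)$. This is the modified log-Sobolev inequality of Cryan, Guo and Mousa [6] for the up-down walk of the $(c+1)$-DPP. That walk adds $x$ with probability proportional to $\det K_{S+x}$ and then deletes a uniform element. Its stationary law is $\pi$ and its Dirichlet form is $\mathcal D/\mathrm{err}^*$.
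- **(F3)** The map $A\mapsto e_{c+1}(A)/e_c(A)$ is concave and nondecreasing on PSD matrices of rank at least $c$ [13, 14].

**The Gibbs Sampler.** One step of Algorithm 1 in [1] picks $y\in S$ and a proposal $x\notin S$ uniformly. It moves to $S-y+x$ with probability

$$\frac12\cdot\frac{\det K_{S-y+x}}{\det K_{S-y+x}+\det K_S}.$$

The transition matrix $P$ is lazy and reversible with respect to $\mu$. Its Dirichlet form is

$$\mathcal E(f,g)=\langle f,(I-P)g\rangle_\mu=\frac1{2c(N-c)}\sum_U\omega_U\sum_{\{x,y\}\subset U}\frac{(f_x-f_y)(g_x-g_y)}{r_x(U-x)+r_y(U-y)} .$$

Call a distribution $\nu=f\mu$ **$\delta$-stationary** if $\|\nu-\nu P\|_{\rm TV}\le\delta$. In that case $\mathcal E(f,g)=(\nu-\nu P)g\le\delta(\max g-\min g)$. Residuals are at most one, so whenever $g$ is a nondecreasing function of $f$,

$$\mathcal D(f,g)\le4(N-c)\,\mathcal E(f,g)\le4(N-c)\,\delta\,(\max g-\min g). \tag{2.1}$$

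## 3 Nearly Stationary Landmarks for the Nyström Method

We compare the error with a *benchmark* $B$, which comes with an integer $m$. There are two choices:

$$\text{(I)}\quad B=\mathrm{err}^*,\quad m=1;\qquad\qquad\text{(II)}\quad B=\frac{c+1}{c+1-k}\Lambda_k,\quad m=c+1-k,\quad 0\le k\le c .$$

In both cases, let $\rho=(c+1)/m$.

**Theorem 1 (Error out of equilibrium).** *Let $\nu$ be $\delta$-stationary, and suppose $\nu\le e^L\mu$ with $L\ge m$. For either benchmark,*

$$\sqrt{\mathbb E_\nu\,\mathrm{err}}\le\sqrt B+10\sqrt{(N-c)(c+1)\,\delta\,\log(3L/m)} .$$

We split the density $\nu/\mu$ into a bounded part and a large part. The bounded part is handled by the following extension of the Guruswami–Sinop bound (1.1), which is the case $g\equiv1$. Our use of exterior algebra is inspired by Lyons [15].

**Lemma 2 (Exchange inequality).** *For $g\ge0$, let $\sigma_U(g)$ be the sum of the $m$ smallest values among $(g_x)_{x\in U}$. For either benchmark,*

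$$\sum_U\omega_U\,\sigma_U(g)\le\frac B\rho\,\mathbb E_\mu g .$$

*Proof.* For (I), the coupling (F1) gives

$$\sum_U\omega_U\min_{x\in U}g_x=\frac{e_{c+1}}{e_c}\,\mathbb E\min_{x\in U}g(U-x)\le\frac{e_{c+1}}{e_c}\,\mathbb E\,g(S).$$

For (II), note that $\sigma_U(g)=\int_0^\infty(\#\{x\in U:g_x>s\}-k)_+\,ds$. It therefore suffices to treat the indicator of a family $\mathcal A$ of $c$-sets. With $J=J(U)=\{x\in U:U-x\in\mathcal A\}$, the claim becomes

$$\sum_U\det K_U\,(|J|-k)_+\le\Lambda_k\sum_{S\in\mathcal A}\det K_S. \tag{3.1}$$

Let $b_S=\bigwedge_{i\in S}b_i$, taken in increasing order, and let $\xi_S$ be the corresponding wedge of standard basis vectors. Define

$$\Psi=\sum_{S\in\mathcal A}\xi_S\otimes b_S,\qquad\text{so that}\qquad\|\Psi\|^2=\sum_{S\in\mathcal A}\det K_S .$$

For $v\in\mathbb R^N$, the map $\xi\mapsto v\wedge\xi$ has norm at most $\|v\|$. Applied to the first factor of $\Psi$, it produces

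$$\sum_U\xi_U\otimes\sum_{x\in J}s_xv_x\,b_{U-x},\qquad s_x=(-1)^{\#\{y\in U:\,y<x\}}.$$

The cofactor formula gives $s_xs_y\langle b_{U-x},b_{U-y}\rangle=\det K_U\,(K_U^{-1})_{xy}$. Comparing squared norms yields

$$\sum_U\det K_U\;v_J^\top(K_U^{-1})_{J}\,v_J\le\|v\|^2\|\Psi\|^2. \tag{3.2}$$

Write $K=G+E$, where $G$ is the best rank-$k$ approximation. Then $E=\sum_\alpha v^\alpha(v^\alpha)^\top$ for vectors with $\sum_\alpha\|v^\alpha\|^2=\Lambda_k$. Sum (3.2) over these vectors and use the Schur complement inequality $(K_U^{-1})_J\succeq K_J^{-1}$:

$$\sum_U\det K_U\operatorname{tr}(E_JK_J^{-1})\le\Lambda_k\|\Psi\|^2 .$$

Each trace is nonnegative. It also equals $|J|-\operatorname{tr}(G_JK_J^{-1})$, which is at least $|J|-k$ because $0\preceq G_J\preceq K_J$ and $G_J$ has rank at most $k$. This proves (3.1). ∎

**Lemma 3 (Bounded part).** *If $g\ge0$ and $\mathbb E_\mu g\le1$, then*

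$$\sqrt{\mathrm{Err}(g)}\le\sqrt B+\sqrt{\tfrac\rho2\,\mathcal D\big(g,\log(1+g)\big)} .$$

*Proof.* Let $u=\sqrt{1+g}$ and $D=\mathcal D(u,u)$. For each $U$, let $I_U\subseteq U$ index the $m$ smallest values of $g_x$. Put

$$X=\sum_U\omega_U\sum_{x\in I_U}u_x^2,\qquad Y=\sum_U\omega_U\sum_{y\in U\setminus I_U}u_y^2 .$$

Then $X+Y=\mathrm{Err}(g)+\mathrm{err}^*$, and Lemma 2 gives $\rho X\le B+\mathrm{err}^*$.

Apply the triangle inequality to $u_y=u_x+(u_y-u_x)$, in the $\omega$-weighted Euclidean norm over triples $(U,x,y)$ with $x\in I_U$ and $y\in U\setminus I_U$. This gives

$$\sqrt{mY}\le\sqrt{(c+1-m)X}+\sqrt{(c+1)D}.$$

Thus $\sqrt Y\le\sqrt{(\rho-1)X}+\sqrt{\rho D}$, and hence $\sqrt{X+Y}\le\sqrt{\rho X}+\sqrt{\rho D}$. Squaring and using $\mathrm{err}^*\le B$, we get

$$\mathrm{Err}(g)\le B+2\sqrt{2B\rho D}+\rho D\le\big(\sqrt B+\sqrt{2\rho D}\big)^2 .$$

Finally, $4(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)(\log\alpha-\log\beta)$ implies $4D\le\mathcal D(g,\log(1+g))$. ∎

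Applying Lemma 3 to the whole density would cost a factor $L$ in (2.1). The next lemma shows that a double logarithm suffices where the density is large.

**Lemma 4 (Large part).** *Let $f\ge0$ with $\mathbb E_\mu f=1$, let $a\ge e^{16}$, and put $h=\max(f,a)$. Then*

$$\mathrm{Err}\big(f\,\mathbf 1\{f>a^3\}\big)\le15(c+1)\,\mathcal D(h,\log\log h).$$

*Proof.* Let $Q=(c+1)\mathcal D(h,\log\log h)/\mathrm{err}^*$ and $H=\mathbb E_\pi h\ge a$. We must show that $\mathbb E_\pi[f;\,f>a^3]\le15Q$.

*Step 1: values far above the mean.* Let $u>v>1$ and $p\in[\frac12,1]$. Chebyshev's integral inequality, applied to the oppositely monotone functions $e^s$ and $e^{(p-1)s}$ on $[\log v,\log u]$, gives

$$(u-v)\int_v^uz^{p-2}\,dz\ge p^{-2}(u^p-v^p)(\log u^p-\log v^p).$$

This is an inequality of Stroock–Varopoulos type; compare [16]. We also have $1/(z\log z)\ge\int_{1/2}^1z^{p-2}\,dp$ for $z>1$. Integrating over $p$ and applying (F2) to $h^p$, we obtain

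$$Q\ge\int_{1/2}^1p^{-2}\,\mathrm{Ent}_\pi(h^p)\,dp .$$

Let $w=\mathbb E_\pi h^p\le H^p$. Then $\mathrm{Ent}_\pi(h^p)=\mathbb E_\pi[h^p\log(h^p/w)-h^p+w]$, and the integrand is nonnegative. On the event $h\ge H^{5/4}$ we have $p\log h\ge10$, so

$$\log(h^p/w)-1\ge\tfrac p5\log h-1\ge\tfrac p{10}\log h .$$

Since $\int_{1/2}^1h^p\log h\,dp=h-\sqrt h\ge\frac{10}{11}h$, it follows that

$$\mathbb E_\pi[h;\,h\ge H^{5/4}]\le11Q. \tag{3.3}$$

If $H\le a^2$, then $f>a^3$ implies $f=h\ge H^{5/4}$, and we are done.

*Step 2: a large mean.* Suppose $H>a^2$. We show that $H\le15Q$, which suffices.

Take $S\subset U$ as in (F1), and form $S'$ by deleting an independent uniform element of $U$. Then $S\sim\mu$ and $S'\sim\pi$. Keeping only those pairs in the definition of $\mathcal D$ that contain the element of $U\setminus S$ gives

$$\mathbb E\big[(h(S')-h(S))(\log\log h(S')-\log\log h(S))\big]\le Q. \tag{3.4}$$

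The integrand is nonnegative. We bound $H=\mathbb E\,h(S')$ using four cases, which cover all outcomes.

**Case C1:** $h(S')\le H^{3/4}$. The contribution is at most $H^{3/4}$.

**Case C2:** $h(S')\ge H^{5/4}$. The contribution is at most $11Q$, by (3.3).

**Case C3:** $h(S')<H^{5/4}$ and $f(S)>H^{1/2}$. By Markov's inequality this has probability at most $H^{-1/2}$, so the contribution is at most $H^{3/4}$.

**Case C4:** $h(S')>H^{3/4}$ and $f(S)\le H^{1/2}$. Since $a<H^{1/2}$, we also have $h(S)\le H^{1/2}$. The integrand in (3.4) is then at least $h(S')(1-H^{-1/4})\log\frac32\ge h(S')/3$. The contribution is at most $3Q$.

Altogether $H\le2H^{3/4}+14Q$. As $H>e^{32}$, this gives $H\le15Q$. ∎

*Proof (Theorem 1).* Let $f=\nu/\mu$, $a=e^{16m}$ and $\theta=(N-c)(c+1)\delta$. Put $g=\min(f,a^3)$ and $h=\max(f,a)$. Both are nondecreasing 1-Lipschitz functions of $f$. By (2.1),

$$\mathcal D(g,\log(1+g))\le\mathcal D(f,\log(1+g))\le4(N-c)\delta\cdot49m,$$

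$$\mathcal D(h,\log\log h)\le\mathcal D(f,\log\log h)\le4(N-c)\delta\log(L/m).$$

Since $f\le g+f\mathbf 1\{f>a^3\}$, Lemmas 3 and 4 give

$$\mathrm{Err}(f)\le\big(\sqrt B+\sqrt{98\,\theta}\big)^2+60\,\theta\log(L/m)\le\Big(\sqrt B+10\sqrt{\theta\log(3L/m)}\Big)^2.\qquad∎$$

**Remarks.** The theorem allows $\nu$ and $\mu$ to be at total variation distance almost one. The chain enters only through (2.1), so the theorem also holds for the lazy Metropolis swap chain, whose swap probabilities are larger.

## 4 Time–Error Tradeoff of the Markov Chain

Let $S_0,S_1,\dots$ be the states of the Gibbs sampler, with $S_0$ arbitrary and fixed.

**Theorem 5 (Time–error tradeoff).** *Let $t>c$, let $\tau$ be uniform on $\{0,\dots,t-1\}$ and independent of the chain, and put*

$$\ell=4\log t+\frac1c\log\frac1{\det K_{S_0}} .$$

*For either benchmark,*

$$\sqrt{\mathbb E\,\mathrm{err}(S_\tau)}\le\sqrt B+12\sqrt{\frac{N(c+1)\log(3\rho\ell)}{t}} .$$

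*The last iterate $S_t$ satisfies the same bound with $1/t$ replaced by $\sqrt{c\ell}/t$.*

We first show that both outputs are nearly stationary.

**Lemma 6.** *Let $L\ge\log(1/\mu(S_0))$. The laws of $S_\tau$ and $S_t$ are at most $e^L\mu$. The first is $(1/t)$-stationary, and the second is $(\sqrt L/t)$-stationary.*

*Proof.* Let $\nu_s=f_s\mu$ be the law of $S_s$. By reversibility, $f_s=P^sf_0\le e^L$. The law $\nu$ of $S_\tau$ satisfies $\nu-\nu P=(\nu_0-\nu_t)/t$, which proves the claim for $S_\tau$.

For $S_t$ we begin with an entropy estimate of Miclo [17]. Using $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$ and $0\preceq P\preceq I$,

$$\mathrm{Ent}_\mu f-\mathrm{Ent}_\mu Pf=\mathbb E_{S\sim\mu}\mathrm{Ent}_{P(S,\cdot)}f\ge\langle\sqrt f,(I-P^2)\sqrt f\rangle_\mu\ge\mathcal E(\sqrt f,\sqrt f).$$

Hence the numbers $\alpha_s=\mathcal E(\sqrt{f_s},\sqrt{f_s})$ sum to at most $L$.

Fix a function $\psi$ with values in $[0,1]$, and let $g_s=P^{t-s}\psi$ for $0\le s\le t$. The variables $g_s(S_{s+1})$ form the Doob martingale of $\psi(S_{t+1})$. So the numbers $\beta_s=\mathbb E\,\mathrm{Var}(g_s(S_{s+1})\mid S_s)$ sum to at most $1/4$.

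By Cauchy–Schwarz, the bound $(\sqrt u+\sqrt v)^2\le2u+2v$, and reversibility,

$$\mathcal E(f_s,g_s)^2\le2\alpha_s\,\mathbb E\big(g_s(S_{s+1})-g_s(S_s)\big)^2\le4\alpha_s\beta_s .$$

The last step uses laziness: a variable that vanishes with probability at least $1/2$ has second moment at most twice its variance.

For every $s\le t$ we have $\mathcal E(f_s,g_s)=(\nu_t-\nu_{t+1})\psi$. Summing over $s$ gives

$$(t+1)\,|(\nu_t-\nu_{t+1})\psi|\le2\sum_s\sqrt{\alpha_s\beta_s}\le\sqrt L.\qquad∎$$

*Proof (Theorem 5).* Let $\hat S$ be the output. Set $\delta=1/t$ if $\hat S=S_\tau$, and $\delta=\sqrt{c\ell}/t$ if $\hat S=S_t$. Put $\Gamma=(c+1)\delta\log(3\rho\ell)$ and $n=t^3$.

Suppose first that $N-c\le n$. All principal minors of $K$ are at most one, so

$$\frac1{\mu(S_0)}\le\frac{\binom Nc}{\det K_{S_0}}\le\frac{(n+1)^c}{\det K_{S_0}}\le e^{c\ell}.$$

Apply Lemma 6 and Theorem 1 with $L=c\ell\ge m$. Since $L/m\le\rho\ell$,

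$$\sqrt{\frac{\mathbb E\,\mathrm{err}(\hat S)}{N-c}}\le\sqrt{\frac B{N-c}}+10\sqrt\Gamma. \tag{4.1}$$

This proves the theorem in this case.

Now suppose $N-c>n$. Let $T$ consist of $S_0$ and $n$ other points, chosen uniformly without replacement. We compare the sampler on $K$ with the sampler on $K_T$, to which (4.1) applies.

*The two chains agree with high probability.* Let $x_s$ be the proposal made from $S_s$. Call it fresh if it lies outside $S_0\cup\{x_0,\dots,x_{s-1}\}$. If all earlier proposals were fresh, exactly $s$ previously seen points lie outside $S_s$. In either chain, $x_s$ then fails to be fresh with probability at most $s/n$. After averaging over $T$, a fresh proposal is uniform over the unseen points of $[N]$ in both chains.

We can therefore couple the states and proposals through time $t$, with failure probability at most $t(t+1)/(2n)\le1/t$. In each chain, the expected error at time $s$, divided by the number of non-landmarks, equals $\mathbb E\,r_{x_s}(S_s)$. Residuals lie in $[0,1]$ and are the same for $K$ and $K_T$. So the two normalized expected errors differ by at most $1/t$.

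*The benchmark transfers.* Let $B_T$ be the benchmark of $K_T$. It is a concave, nondecreasing function of $\sum_{i\in T}b_ib_i^\top$, homogeneous of degree one. For (I) this follows from (F3). For (II) it holds because $\Lambda_k$ is a minimum of traces against orthogonal projections.

Adding one point raises $\Lambda_k$ by at most one. It also raises $e_{c+1}/e_c$ by at most one, because $e_{c+1}$ grows by at most $e_c$ and $e_c$ does not decrease. Thus $B_T\le B_{T\setminus S_0}+c(c+1)$, and Jensen's inequality gives

$$\mathbb E\,B_T\le\frac n{N-c}B+c(c+1).$$

Square (4.1) for $K_T$ and average over $T$. The right side is concave in $B_T$, so

$$\sqrt{\frac{\mathbb E\,\mathrm{err}(\hat S)}{N-c}}\le\sqrt{\frac B{N-c}}+\sqrt{\frac{c(c+1)}{t^3}}+10\sqrt\Gamma+\sqrt{\frac1t}\le\sqrt{\frac B{N-c}}+12\sqrt\Gamma.\qquad∎$$

**Remarks.** The run uses $O(tc)$ kernel evaluations, $O(tc^2)$ arithmetic operations and $O(c^2)$ memory. Reaching error $(1+\varepsilon)B$ takes $\tilde O\big(c/(\varepsilon^2\bar B)\big)$ steps, where $\bar B=B/N$ is the benchmark error per point.

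For singular $K$, or to remove all dependence on $S_0$, run the sampler on $(K+I/t)/(1+1/t)$. Then $\ell\le6\log t$ for every start. Adding $I/t$ cannot decrease the Nyström error, and it raises benchmark (II) by at most $\rho N/t$. So the bound for (II) holds for every PSD matrix with $K_{ii}\le1$, with a larger absolute constant.

For an arbitrary diagonal, replace each nonzero $b_i$ by $n_i=\lceil NK_{ii}/\operatorname{tr}K\rceil$ copies of $b_i/\sqrt{n_i}$. This preserves the nonzero spectrum and the Nyström errors. It leaves at most $2N$ points, each of squared norm at most $\operatorname{tr}K/N$. After rescaling, the previous remark applies with $N$ replaced by $2\operatorname{tr}K$, at the cost of reading the diagonal.

## 5 Low-rank Kernel Ridge Regression

Let $y=z+\epsilon$, where the noise has mean zero and covariance $\sigma^2I$ with $\sigma>0$. For a PSD matrix $A$ and $\gamma>0$, the predictor $A(A+N\gamma I)^{-1}y$ has risk

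$$\mathcal R(A)=N\gamma^2\|(A+N\gamma I)^{-1}z\|^2+\frac{\sigma^2}N\operatorname{tr}\big(A^2(A+N\gamma I)^{-2}\big).$$

Theorem 3 of [1] bounds the risk inflation for an exact DPP sample. We obtain its counterpart for the sampler's actual output.

**Corollary 7.** *In the setting of Theorem 5,*

$$\mathbb E\sqrt{\frac{\mathcal R(\tilde K_{S_\tau})}{\mathcal R(K)}}\le1+\frac1\gamma\left(\sqrt{\frac BN}+12\sqrt{\frac{(c+1)\log(3\rho\ell)}t}\right)^2 .$$

*Proof.* We use the deterministic step from [1]. Since $0\preceq\tilde K_S\preceq K$, no eigenvalue increases, and so neither does the variance term. The resolvent identity and $\|K-\tilde K_S\|_2\le\mathrm{err}(S)$ give

$$\|(\tilde K_S+N\gamma I)^{-1}z\|\le\Big(1+\frac{\mathrm{err}(S)}{N\gamma}\Big)\|(K+N\gamma I)^{-1}z\| .$$

Hence $\sqrt{\mathcal R(\tilde K_S)/\mathcal R(K)}\le1+\mathrm{err}(S)/(N\gamma)$. Take expectations and apply Theorem 5. ∎

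## 6 Lower Bounds

An algorithm *touches* an index if it queries an entry in that row or column, or outputs the index as a landmark. In $t$ steps the Gibbs sampler touches at most $t+c$ indices.

**Theorem 8.** *Let $2\le k\le c$ and $\rho=(c+1)/(c+1-k)$.*

*(a) Let $t\ge c$ and let $N$ be a multiple of $2t$. For every randomized algorithm that touches at most $t$ indices, there is a PSD matrix with unit diagonal and $\Lambda_k=0$ on which its expected error is at least $(k-1)N/(4t)$.*

*(b) For all sufficiently large $t$, there are positive definite matrices with unit diagonal, $\det K_{S_0}=1$ and $\Lambda_k/N$ arbitrarily small, on which the Gibbs sampler has $\mathbb E\,\mathrm{err}(S_\tau)\ge3Nc\log(\rho)/t$.*

*Proof.* (a) Partition $[N]$ uniformly at random into $k-1$ clusters of size $N/(2t)$ and one cluster holding the rest. Let $K_{ij}=1$ within a cluster and $K_{ij}=0$ otherwise. Then $K$ has rank $k$.

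By symmetry, each newly touched index lies in a given small cluster with unconditional probability $1/(2t)$, even for an adaptive algorithm. So each small cluster is missed with probability at least $1/2$. A missed cluster contributes $N/(2t)$ to the error. The bound holds on average over partitions, and hence for some partition.

(b) Let $K$ be block diagonal. One block is a $c\times c$ identity, whose indices form $S_0$. The other $k$ blocks, the clusters, have equal size and equal $(1-\eta)\mathbf 1\mathbf 1^\top+\eta I$. Fix $t$, and let $\eta\to0$ and $N\to\infty$. Then $\Lambda_k/N\to0$.

In the limit, every proposal lies in a cluster, and no cluster ever holds two landmarks. Suppose $i$ clusters are covered. Then $\mathrm{err}/N=(k-i)/k$, which is also the probability that the proposal lies in an uncovered cluster. Such a proposal increases $i$ with probability $(c-i)/(4c)$, and no other event changes $i$.

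The sum of $\mathbb E\,\mathrm{err}(S_s)/N$ over all times is therefore the expected number of such proposals:

$$\sum_{i=0}^{k-1}\frac{4c}{c-i}\ge4c\log\rho .$$

For large $t$, the first $t$ terms sum to more than $3c\log\rho$. This remains true for small $\eta$ and large $N$. ∎

**Remarks.** For $c=2k$, Theorem 5 and its remarks give error $O(\Lambda_k)+O(Nc\log\log t/t)$ on every PSD matrix with $K_{ii}\le1$. By part (a), no algorithm improves the second term by more than the factor $\log\log t$. Part (b) shows that the factor $\log\rho$ cannot be removed from the bound on $S_\tau$.

## 7 Conclusion

The Gibbs sampler of Li, Jegelka and Sra need not mix to produce good landmarks. Near-stationarity, which it reaches at a rate independent of $N$, already brings its Nyström error close to that of an exact DPP sample. The resulting time–error tradeoff is nearly optimal.

Two gaps remain. We do not know whether the factor $\log\ell$ is necessary, or whether the extra factor $\sqrt{c\ell}$ for the last iterate can be removed.
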